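\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathcal E}
\newcommand{\M}{\mathsf M}
\newcommand{\e}{\varepsilon}
\newcommand{\df}{\,\mathrm d}

\begin{document}

\title{\bf Null Controllability for Multi-Dimensional Parabolic Equations Degenerating on a Compact Interior Set of Small Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the parabolic equation with diffusion coefficient $\dist(x,K)^\alpha$, $0<\alpha<2$, where $K$ is a nonempty compact subset of a bounded $C^3$ domain of $\R^N$, $N\ge2$. We prove that it is null controllable for every $\alpha\in(0,2)$, from a given open set at positive distance from $K$, if and only if the upper box dimension $s$ of $K$ is zero. For fixed $\alpha$, null controllability holds from every space-time set of positive measure if $6s\le2-\alpha$, or if the Assouad dimension of $K$ is less than $\min\{1/2,2-\alpha\}$. It fails in every time, for controls away from $K$, if $s>(N+1)(2-\alpha)$. When $s=0$ we also obtain the spectral inequality with factor $e^{C\sqrt\Lambda}$ and the small-time cost $e^{C/T}$, and both orders are optimal. The proof uses a Carleman weight that is the potential of a measure on $K$.
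\end{abstract}

\section{Introduction}

This paper concerns the null controllability of
\begin{equation}\label{eq}
\begin{cases}
\partial_t\varphi-\Div(w\nabla\varphi)=\chi_Df,&\text{in }Q=\Omega\times(0,T),\\
\varphi=0,&\text{on }\partial\Omega\times(0,T),\\
\varphi(0)=\varphi_0,&\text{in }\Omega.
\end{cases}
\end{equation}
Here $\Omega\subset\R^N$, $N\ge2$, is a bounded connected open set of class $C^3$, and $D\subset Q$ is measurable. The coefficient may degenerate on a nonempty compact set $K\subset\Omega$. Put $d(x)=\dist(x,K)$ and fix $\alpha\in(0,2)$. We assume that $w=0$ on $K$, that $w$ is locally Lipschitz on $\overline\Omega\setminus K$, and that for some constant $A_0$
\begin{equation}\label{H}
A_0^{-1}d^\alpha\le w\le A_0,\qquad|\nabla w|\le A_0\,w/d\qquad\text{a.e. in }\Omega\setminus K.
\end{equation}
The model case is $w=d^\alpha$. We call \eqref{eq} \emph{null controllable from $D$} if for each $\varphi_0\in L^2(\Omega)$ some $f\in L^2(Q)$ gives $\varphi(T)=0$.

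For uniformly parabolic equations, null controllability from open sets goes back to \cite{LR,FI}, and measurable sets are treated in \cite{AEWZ,BM}. For interior degeneracy in one dimension, see \cite{FM,CFM}. In higher dimensions a single degenerate point was studied in \cite{LHWY}. The work closest to ours is that of Yang, Guo and Zhong \cite{YGZ}. Their main theorem states that, for $K=\{0\}$, $w=|x|^\alpha$ and every $\alpha\in(0,2)$, the equation is null controllable from $\omega\times(0,T)$, where $\omega$ is any nonempty open set away from the origin. Degeneracy along a hypersurface behaves differently. Liu and Wu \cite{LW} proved a spectral inequality with the sharp exponent $1/(2-\alpha)$ when the diffusion vanishes on the boundary. This gives null controllability for $\alpha<1$, and there are counterexamples for $\alpha>1$; see also \cite{YGSZ}.

It is therefore natural to ask which degenerate sets allow the full range $0<\alpha<2$. We answer this question. Let $s$ and $s_A$ be the upper box dimension and the Assouad dimension of $K$, recalled in Section \ref{S2}.
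\begin{itemize}
\item Assume \eqref{H}. If $6s\le2-\alpha$, or if $s_A<1/2$ and $\alpha+s_A<2$, then \eqref{eq} is null controllable by bounded controls from every $D$ of positive measure (Corollary \ref{Cnull}). If $s=0$, the cost on a cylinder $E\times(0,T)$ with $|E|>0$ and $T\le1$ is at most $e^{C/T}$.
\item Let $w=d^\alpha$ and $\dist(\omega,K)>0$. If $s>(N+1)(2-\alpha)$, then \eqref{eq} is not null controllable from $\omega\times(0,T)$ for any $T$ (Theorem \ref{Tneg}).
\item Hence, for $w=d^\alpha$, \emph{the conclusion of \cite{YGZ} holds for all $\alpha\in(0,2)$ if and only if $s=0$} (Corollary \ref{Ciff}).
\end{itemize}
The case $K=\{0\}$ contains the main theorem of \cite{YGZ}, which we do not use. The positive results also cover all finite sets and Cantor sets of small positive dimension. For $s>0$ we do not determine the exact critical value of $\alpha$, and all our positive results require $s<1/2$. For $N\ge3$ and $s_A\le1$, however, the bound on $s$ in Corollary \ref{Cnull}(ii) is asymptotically sharp as $\alpha\to2$ (Remark \ref{Rsharp}).

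The Carleman weight of \cite{YGZ} equals $|x|^{2-\alpha}$ near the degenerate point. We replace it by $\int|x-z|^\gamma\df\mu(z)$, with $\mu$ a measure on $K$ and $\gamma$ small. This function is $2$-convex in the sense of \cite{HL}: the two smallest eigenvalues of its Hessian have positive sum. That property is preserved by superposition and implies H\"ormander's sub-ellipticity condition. In the plane, weights with many poles were used in \cite{DF}. Our weight has critical points, which we handle by changing it locally, in the spirit of the two-weight argument of \cite{Burq}. Very near $K$ the Carleman estimate is not available. There we use the maximum principle on spheres selected by the averaging argument of the classical $\cos\pi\rho$ theorem \cite[Chapter 3]{Boas}. Finally, a weighted shift turns a sum of eigenfunctions into a solution of one vector-valued elliptic equation, to which both tools apply.

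Section \ref{S2} introduces the solution spaces and the maximum principle, and Section \ref{S3} constructs the weight. The Carleman estimate and the spectral inequality are proved in Section \ref{S4}, and observability in Section \ref{S5}. Section \ref{S6} contains the negative results.

\section{Solution spaces}\label{S2}

\subsection{Solution spaces}

Functions are real valued unless stated otherwise, $\|\cdot\|$ is the $L^2$ norm, $B(x,r)$ is an open ball and $B_r=B(0,r)$. Set $\E(u)=\int_\Omega w|\nabla u|^2\df x$. Let $H_0^1(\Omega;w)$ be the completion of $C_0^\infty(\Omega)$ for the norm $(\|u\|^2+\E(u))^{1/2}$. Since $w$ vanishes on $K$ and is locally bounded below off $K$, this is a subspace of $L^2(\Omega)$, and $\E$ is a Dirichlet form. Elements of this space are of class $H^1$ away from $K$ and vanish on $\partial\Omega$. The space is stable under multiplication by Lipschitz functions and under $u\mapsto(u-k)_+$ for $k\ge0$.

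Let $\A=-\Div(w\nabla\,\cdot\,)\ge0$ be the associated self-adjoint operator. Solutions of \eqref{eq} are defined by Duhamel's formula for $e^{-t\A}$. For $\Lambda\ge1$, let $X_\Lambda$ be the spectral subspace of $\A$ corresponding to $[0,\Lambda]$. If $g$ is Lipschitz and $u$ is in the domain of $\A$, testing $\A u$ against $g^2u$ gives
\begin{equation}\label{agmon}
\E(gu)=\int_\Omega w|\nabla g|^2u^2\df x+\int_\Omega g^2u\,\A u\df x.
\end{equation}

\subsection{The degenerate set}

Let $n(F,r)$ be the least number of balls of radius $r$ covering $F$. The upper box dimension of $K$ is
\[
s=\limsup_{r\to0}\frac{\log n(K,r)}{\log(1/r)}.
\]
The Assouad dimension $s_A$ is the infimum of the $\sigma$ for which there is $C$ with $n(K\cap B(x,t),r)\le C(t/r)^\sigma$ for all $x$ and $0<r\le t$. Thus $s\le s_A$.

Until the end of Section \ref{S5} we assume one of the following conditions, and define $\vartheta_0$ accordingly:
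\begin{equation}\label{abc}
\begin{array}{lll}
\text{(a)}&s<\frac12\text{ and }\alpha+\frac{2s}N<2,&\vartheta_0=\dfrac{s}{(1-2s)(2-\alpha-2s/N)};\\[3mm]
\text{(b)}&s<\frac12\text{ and }s_A<N-\alpha,&\vartheta_0=\dfrac{s}{(1-2s)(2-\alpha)};\\[3mm]
\text{(c)}&s_A<\frac12\text{ and }s_A<N-\alpha,\quad&\vartheta_0=\dfrac{s_A}{2-\alpha}.
\end{array}
\end{equation}
Choose $\sigma<1/2$ with $\sigma>s$ in cases (a), (b), and $\sigma>s_A$ in case (c). In case (a) we also require $\alpha+2\sigma/N<2$. Choose $0<\gamma<1/2-\sigma$, and put
\[
p=\sigma+\gamma,\qquad
\beta=\begin{cases}\alpha+2\sigma/N&\text{in (a)},\\ \alpha&\text{in (b), (c)},\end{cases}\qquad
\kappa=\begin{cases}1-\sigma/(\frac12-\gamma)&\text{in (a), (b)},\\ 1&\text{in (c)}.\end{cases}
\]
Then $\alpha\le\beta<2$ and $0<\kappa\le1$. As $\sigma$ decreases to its lower bound and $\gamma\to0$,
\begin{equation}\label{limit}
\frac{p}{\kappa(2-\beta)}\longrightarrow\vartheta_0.
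\end{equation}
The positive constants $c,C$ may depend on $\Omega,K,w,\alpha,\sigma,\gamma$, but never on $\Lambda$.

\begin{lemma}\label{Lint}
For all $x\in\R^N$ and $\rho>0$ we have $\int_{\Omega\cap B(x,\rho)}w^{-1}\le C\rho^{N-\beta}$.
\end{lemma}

\begin{proof}
Since $\Omega$ is bounded and $\beta<N$, we may assume $\rho\le1$. Note that $|K|=0$.

In case (a), $|\{d<t\}|\le Ct^{N-\sigma}$ for $t\le1$, and $\alpha<2(N-\sigma)/N\le N-\sigma$. Splitting $\{d<t\}$ into dyadic layers, we bound the integral by $C(t^{-\alpha}\rho^N+t^{N-\sigma-\alpha})$. Take $t=\rho^{N/(N-\sigma)}$ and use $\alpha N/(N-\sigma)\le\beta$.

In the other cases choose $s_A<\sigma'<N-\alpha$. Then $|B(x,\rho)\cap\{d<t\}|\le C(\rho/t)^{\sigma'}t^N$ for $t\le\rho$. Summing over $t=2^{-j}\rho$ gives the bound $C\rho^{N-\alpha}$.
\end{proof}

\subsection{A maximum principle}

By elliptic regularity, elements of $X_\Lambda$ belong to $W^{2,m}_{\rm loc}(\overline\Omega\setminus K)$ for all $m<\infty$. Their suprema are always taken off the null set $K$.

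\begin{lemma}\label{Lmax}
The space $X_\Lambda$ is finite dimensional, and every $u\in X_\Lambda$ satisfies
\begin{equation}\label{Linf}
\sup_\Omega|u|\le e^{C\sqrt\Lambda}\|u\|.
\end{equation}
If $B\Subset\Omega$ is a ball of radius $t$ with $\partial B\cap K=\emptyset$, then
\begin{equation}\label{max}
\sup_B|u|\le\max_{\partial B}|u|+C_0t^{2-\beta}\sup_B|\A u|,
\end{equation}
where $C_0$ is independent of $B$, $\Lambda$ and $u$.
\end{lemma}

\begin{proof}
{\it Step 1.} Let $v\in C_0^\infty(\Omega)$, and let $v_\rho(x)$ be its mean over $B(x,\rho)$. The $L^1$ Poincar\'e inequality, the Cauchy--Schwarz inequality and Lemma \ref{Lint} give
\[
|v_\rho(x)-v_{\rho/2}(x)|^2\le C\rho^{2-2N}\Big(\int_{B(x,\rho)}|\nabla v|\Big)^2\le C\rho^{2-\beta-N}\int_{\Omega\cap B(x,\rho)}w|\nabla v|^2.
\]
Integrating in $x$ and summing over dyadic radii, we get $\|v-v_\rho\|\le C\rho^{1-\beta/2}\E(v)^{1/2}$. This extends to $H_0^1(\Omega;w)$. Since $v\mapsto v_\rho$ is compact on $L^2(\Omega)$, the operator $\A$ has compact resolvent.

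We also have $\|v_\rho\|\le C\rho^{-N/2}\|v\|_{L^1}$. Optimizing in $\rho$ gives the Nash inequality
\begin{equation}\label{nash}
\|v\|^{2+2a}\le C\|v\|_{L^1}^{2a}\,\E(v),\qquad a=(2-\beta)/N.
\end{equation}
For a Dirichlet form, \eqref{nash} implies $\|e^{-t\A}\|_{L^2\to L^\infty}\le Ct^{-1/(2a)}$ \cite[Theorem 2.4.6]{Davies}. Writing $u=e^{-\A/\Lambda}e^{\A/\Lambda}u$ proves \eqref{Linf}.

{\it Step 2.} We use Stampacchia's truncation argument. Let $F=\sup_B|\A u|$. For $k>k_0=\max_{\partial B}|u|$ put $v=\chi_B(u-k)_+$ and $y(k)=\int v$. Since $u<k$ near $\partial B$, we have $v\in H_0^1(\Omega;w)$ and $\E(v)=\int v\,\A u\le Fy(k)$. By \eqref{nash} and $y(k)^2\le|\{v>0\}|\,\|v\|^2$,
\[
y(k)\le CF|\{v>0\}|^{1+a}=CF(-y'(k))^{1+a}\quad\text{for a.e. }k>k_0.
\]
In particular $y\le CF|B|^{1+a}$. While $y>0$, the function $y^{a/(1+a)}$ decreases at a rate of at least $cF^{-1/(1+a)}$. Hence $y(k)=0$ for $k>k_0+CF|B|^a$. Applying this to $\pm u$ proves \eqref{max}.
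\end{proof}

\section{Weight function}\label{S3}

\begin{lemma}\label{Lmu}
There is a probability measure $\mu$ on $K$ such that
\begin{equation}\label{lower}
\mu(B(z,r))\ge cr^\sigma\qquad(z\in K,\ 0<r\le1).
\end{equation}
In case (c) it can be chosen so that, in addition,
\begin{equation}\label{doubling}
\mu(B(z,t))\le C(t/r)^\sigma\mu(B(z,r))\qquad(z\in K,\ 0<r\le t).
\end{equation}
\end{lemma}

\begin{proof}
In cases (a), (b), let $K_j$ be a maximal $2^{-j}$-separated subset of $K$. The measure $\sum_{j\ge0}2^{-j\sigma}\sum_{z\in K_j}\delta_z$ is finite because $\sigma>s$, and its normalization satisfies \eqref{lower}. In case (c), the theorem of Vol'berg and Konyagin \cite{VK} states that for each $\sigma>s_A$ the compact set $K$ carries a probability measure satisfying \eqref{doubling}. The choice $t=1+\operatorname{diam}K$ gives \eqref{lower}.
\end{proof}

Define
\[
\eta(x)=\int_K|x-z|^\gamma\df\mu(z),\qquad Z(x)=d(x)^2\int_K|x-z|^{\gamma-2}\df\mu(z).
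\]
For a symmetric matrix $H$, let $\Sigma(H)$ be the sum of its two smallest eigenvalues. It is the minimum of $He\cdot e+He'\cdot e'$ over orthonormal pairs $e,e'$, so it is superadditive.

\begin{lemma}\label{Leta}
Let $0<d=d(x)\le1$. Then
\[
cd^p\le Z(x)\le1,\qquad d^2\,\Sigma(D^2\eta(x))\ge\gamma^2Z(x).
\]
On $B(x,d/2)$ we have $d|\nabla\eta|\le C$ and $d^2|D^2\eta|+d^3|D^3\eta|\le CZ(x)$.
\end{lemma}

\begin{proof}
Clearly $Z(x)\le d^\gamma$. For the lower bound, apply \eqref{lower} to the ball of radius $d$ about a point of $K$ nearest to $x$. The Hessian of $|x|^\gamma$ has the simple eigenvalue $\gamma(\gamma-1)|x|^{\gamma-2}$, and its other eigenvalues equal $\gamma|x|^{\gamma-2}$. Thus $\Sigma(D^2|x|^\gamma)=\gamma^2|x|^{\gamma-2}$, and superadditivity gives the bound for $\Sigma$. The remaining bounds follow by differentiating under the integral, since $|y-z|\ge|x-z|/2\ge d/2$ for $y\in B(x,d/2)$ and $z\in K$.
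\end{proof}

The next lemma surrounds each point of $K$ by a small sphere on which $\eta$ is larger. It is the source of the restriction to dimensions below $1/2$.

\begin{lemma}\label{Lshell}
There are $C_1>1$ and $c_1,\e_1\in(0,1)$ with the following property. For every $z_0\in K$ and $0<r\le1$ there is $t\in(r,C_1r^\kappa)$ such that $\partial B(z_0,t)\cap K=\emptyset$ and
\[
\min_{\partial B(z_0,t)}\eta\ge\sup_{B(z_0,\e_1r)}\eta+c_1r^p.
\]
\end{lemma}

\begin{proof}
Write $\varrho=|z-z_0|$, $\delta=\frac12-\gamma>\sigma$, and
\[
k(t,\varrho)=|t-\varrho|^\gamma-\varrho^\gamma,\qquad F(t)=\int_Kk(t,\varrho)\df\mu(z),\qquad I(t)=\int_K\max\{t,\varrho\}^{-\delta}\df\mu(z).
\]
By the triangle inequality, $\eta\ge\eta(z_0)+F(t)$ on $\partial B(z_0,t)$. Also $k\le0$ for $t\le2\varrho$, and $0\le k\le t^\gamma$ for $t\ge2\varrho$.

{\it Step 1.} The substitution $t=x^{-2}$ gives
\[
\int_0^\infty t^{-3/2}\log|1-t|\df t=2\int_0^\infty\log|1-x^{-2}|\df x=0.
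\]
Since $|1-t|^\gamma-1>\gamma\log|1-t|$ almost everywhere, scaling shows that $\int_0^\infty k\,t^{-3/2}\df t=c_\gamma\varrho^{-\delta}$ for $\varrho>0$, with $c_\gamma>0$. We claim that
\[
\int_r^\infty k\,t^{-3/2}\df t\ge c_0\max\{r,\varrho\}^{-\delta},\qquad
\int_R^\infty k\,t^{-3/2}\df t\le\delta^{-1}\max\{R,\varrho\}^{-\delta}.
\]
If $\varrho\ge r/2$, the first bound holds because $k\le0$ on $(0,r)$. If $\varrho<r/2$, it holds because $k\ge0$ for $t\ge r$ and $k\ge(3t/4)^\gamma-(t/4)^\gamma$ for $t\ge2r$. The second bound follows from $k\le t^\gamma\chi_{\{t\ge2\varrho\}}$. Hence, for $R>r$,
\begin{equation}\label{average}
\int_r^RF(t)\,t^{-3/2}\df t\ge c_0I(r)-\delta^{-1}I(R).
\end{equation}

{\it Step 2.} Take $R=C_1r^\kappa$, and note that $I(r)\ge r^{-\delta}\mu(B(z_0,r))\ge cr^{\sigma-\delta}$. In cases (a), (b),
\[
I(R)\le R^{-\delta}=C_1^{-\delta}r^{\sigma-\delta}\le CC_1^{-\delta}I(r).
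\]
In case (c), \eqref{doubling} gives
\[
I(R)\le C\sum_{j\ge0}(2^jR)^{-\delta}\mu(B(z_0,2^jR))\le CC_1^{\sigma-\delta}I(r).
\]
Fix $C_1$ so large that the right side of \eqref{average} is at least $c_0I(r)/2$. Since $\int_r^Rt^{-3/2}\df t<2r^{-1/2}$, we have $F(t)>\frac14c_0r^{1/2}I(r)$ on a subset of $(r,R)$ of positive measure. The set $\{|z-z_0|:z\in K\}$ is null because $s<1$. We choose such a $t$ outside it.

{\it Step 3.} The difference $(\varrho+\e_1r)^\gamma-\varrho^\gamma$ is at most $\min\{(\e_1r)^\gamma,\e_1r\varrho^{\gamma-1}\}$, hence at most $\e_1^\gamma r^{1/2}\max\{r,\varrho\}^{-\delta}$. Therefore $\eta\le\eta(z_0)+\e_1^\gamma r^{1/2}I(r)$ on $B(z_0,\e_1r)$. Choose $\e_1^\gamma\le c_0/8$. The lemma follows from $r^{1/2}I(r)\ge cr^p$.
\end{proof}

\section{Carleman estimate}\label{S4}

\subsection{Carleman estimate for a vector-valued equation}

We consider functions on $B_1$ with values in the real space $\ell^2$, and the operator
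\[
\mathcal L=\Delta+b\cdot\nabla+q\,\M.
\]
Here $b$ is a measurable vector field, $q$ is a scalar Lipschitz function, and $\M$ is a bounded operator on $\ell^2$ independent of $x$. With $L\ge1$, $0<\e\le1$ and $\tau\ge1$, we assume
\begin{equation}\label{coef}
|b|+|q|+|\nabla q|\le L,\qquad\|\M\|\le\e\tau^2,\qquad\|\M^*\M-\M\M^*\|\le\e\tau^3.
\end{equation}
In this subsection all constants depend only on $N$ and $L$.

\begin{lemma}\label{Lcarl}
There are $\e,\tau_0,C>0$ with the following property. Assume \eqref{coef} with $\tau\ge\tau_0$. Let $O\subset B_1$ be open, and let $\phi$ be a quadratic polynomial with Hessian $H$ such that
\[
|H|\le L\tau,\qquad\Sigma(H)\ge\tau,\qquad|\nabla\phi|\ge\tau/L\ \text{ on }O.
\]
Then $\tau^3\|e^\phi W\|^2\le C\|e^\phi\mathcal LW\|^2$ for all compactly supported $W\in H^2(O;\ell^2)$.
\end{lemma}

\begin{proof}
Put $v=e^\phi W$ and $\M_\pm=(\M\pm\M^*)/2$. Then $e^\phi(\Delta+q\M)W=P_1v+P_2v$, where
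\[
P_1v=-2\nabla\phi\cdot\nabla v-(\Delta\phi)v+q\M_-v,\qquad P_2v=\Delta v+|\nabla\phi|^2v+q\M_+v.
\]
Set $J=\tau\int(|\nabla v|^2+|\nabla\phi|^2|v|^2)$, so that $\tau^3\|v\|^2\le L^2J$.

{\it Step 1: Computations.} Since $\Delta\phi$ is constant, integration by parts gives $2(P_1v,P_2v)=I_1+I_2$, with
\begin{align*}
I_1&=4\int\sum_{i,j}H_{ij}\langle\partial_iv,\partial_jv\rangle+4\int(H\nabla\phi\cdot\nabla\phi)|v|^2,\\
I_2&=2\int(\nabla q\cdot\nabla\phi)\langle\M_+v,v\rangle-2\int\langle\nabla q\cdot\nabla v,\M_-v\rangle+\frac12\int q^2\langle(\M^*\M-\M\M^*)v,v\rangle.
\end{align*}

{\it Step 2: Estimations.} By \eqref{coef} and $\tau\le L|\nabla\phi|$, we have $|I_2|\le C\e J$. To treat $I_1$, set $\nu=\nabla\phi/|\nabla\phi|$ and $h=H\nu\cdot\nu-\tau/2$. Then $|h|+|\nabla h|\le C\tau$. For $\xi\perp\nu$, the hypothesis on $\Sigma(H)$ gives $H\xi\cdot\xi+h|\xi|^2\ge\frac\tau2|\xi|^2$. Thus, for all $\xi\in\R^N$,
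\[
H\xi\cdot\xi+h|\xi|^2\ge\frac\tau4|\xi|^2-C\tau(\nu\cdot\xi)^2,\qquad H\nabla\phi\cdot\nabla\phi-h|\nabla\phi|^2=\frac\tau2|\nabla\phi|^2.
\]
Applying this to each component of $v$, we obtain
\[
I_1\ge J-C\tau\|\nu\cdot\nabla v\|^2-4I_3,\qquad I_3=\int h\,(|\nabla v|^2-|\nabla\phi|^2|v|^2).
\]
Another integration by parts gives
\[
I_3=-(P_2v,hv)-\int\langle\nabla h\cdot\nabla v,v\rangle+\int hq\langle\M_+v,v\rangle,
\]
so $4|I_3|\le\|P_2v\|^2+C(\tau^{-1}+\e)J$. Next, $2|\nabla\phi||\nu\cdot\nabla v|\le|P_1v|+C(\tau+\e\tau^2)|v|$, so
\[
\tau\|\nu\cdot\nabla v\|^2\le C\tau^{-1}\|P_1v\|^2+C(\tau^{-2}+\e^2)J.
\]
For small $\e$ and large $\tau$, these estimates yield $\|P_1v+P_2v\|^2\ge J/2$. Finally, $\|e^\phi b\cdot\nabla W\|^2\le CJ/\tau$, and this term is absorbed.
\end{proof}

The following consequence needs no lower bound on the gradient of the weight.

\begin{lemma}\label{Llocal}
There are $\e,L'>0$ with the following property. Assume \eqref{coef}, and let $V\in W^{2,N+1}(B_1;\ell^2)$ solve $\mathcal LV=0$. Let $\Phi\in C^3(\overline{B_1})$ and the number $\Gamma$ satisfy
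\[
\Sigma(D^2\Phi(0))\ge4\tau,\qquad|D^2\Phi|+|D^3\Phi|\le L\tau,\qquad2+\tau+|\nabla\Phi|\le\Gamma,\qquad\tau\ge L'\log\Gamma.
\]
Then $e^{\Phi(0)}|V(0)|\le\frac12\sup_{B_1}e^\Phi|V|$.
\end{lemma}

\begin{proof}
We may assume $\Phi(0)=0$ and $\sup e^\Phi|V|=1$. Suppose that $|V(0)|>1/2$.

{\it Step 1.} For a unit vector $\zeta\in\ell^2$, the function $v=\langle V,\zeta\rangle$ satisfies $|\Delta v+b\cdot\nabla v|\le L\Gamma^2|V|$. On a ball of radius $1/\Gamma$, the oscillation of $\Phi$ is at most $2$. Apply the scalar interior gradient estimate on such balls and take the supremum over $\zeta$. This gives
\begin{equation}\label{grad}
|V|+|\nabla V|\le C\Gamma e^{-\Phi}\quad\text{on }B_{1/2}.
\end{equation}
In particular $|V|\ge1/4$ on $B_{c/\Gamma}$.

{\it Step 2.} The largest eigenvalue $m$ of $D^2\Phi(0)$ lies in $[2\tau,L\tau]$. Choose a corresponding unit eigenvector $\xi$ with $\nabla\Phi(0)\cdot\xi\ge0$. Put $\delta=1/(2L)$, $\rho=\delta/(20L)$, $O=B(\rho\xi,(1+\delta)\rho)\subset B_{3\rho}$, and
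\[
\phi(x)=\nabla\Phi(0)\cdot x+\tfrac12D^2\Phi(0)x\cdot x-\tfrac\tau2\big(|x-\rho\xi|^2-\rho^2\big).
\]
Then $\phi(0)=0$, $\Sigma(D^2\phi)\ge2\tau$ and $|D^2\phi|\le(L+1)\tau$. On $O$ we have $x\cdot\xi\ge-\delta\rho$, so
\[
\xi\cdot\nabla\phi=\xi\cdot\nabla\Phi(0)+(m-\tau)\,x\cdot\xi+\tau\rho\ge\tau\rho/2.
\]
Thus Lemma \ref{Lcarl} applies on $O$, with a larger value of $L$. Let $O'=B(\rho\xi,(1+\delta/2)\rho)$. Taylor's formula gives
\begin{equation}\label{gap}
\phi-\Phi\le5L\tau\rho^3-\tfrac12\tau\delta\rho^2=-\tfrac14\tau\delta\rho^2\quad\text{on }O\setminus O'.
\end{equation}

{\it Step 3.} Take $\chi\in C_0^\infty(O)$ equal to $1$ on $O'$, which contains $B_{\delta\rho/2}$. We have $\mathcal L(\chi V)=2\nabla\chi\cdot\nabla V+(\Delta\chi+b\cdot\nabla\chi)V$. By \eqref{grad} and \eqref{gap}, $\|e^\phi\mathcal L(\chi V)\|\le C\Gamma e^{-c\tau}$. Since $|\nabla\phi|\le C\Gamma$, Step 1 gives $\|e^\phi\chi V\|\ge c\Gamma^{-N/2}$. Lemma \ref{Lcarl} now yields $1\le C\Gamma^{1+N/2}e^{-c\tau}$, which is false if $L'$ is large.
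\end{proof}

\subsection{Sums of eigenfunctions}

Let $u\in X_\Lambda$ with $\|u\|=1$. Put $m=\lceil\sqrt\Lambda\,\rceil$ and $a_k=2\Lambda\min\{k/m,1\}^{1/2}$ for $k\ge0$. Define $U=(U_k)_{k\ge0}$ and a weighted shift $\M$ on $\ell^2$ by
\[
U_0=u,\qquad U_k=\frac{\A^ku}{a_1\cdots a_k},\qquad(\M\zeta)_k=a_{k+1}\zeta_{k+1}.
\]
Since $m!\ge(m/e)^m$,
\begin{equation}\label{prod}
a_1\cdots a_k\ge e^{-m/2}(2\Lambda)^k.
\end{equation}
Hence $U$ is a finite sum of eigenfunctions of $\A$ multiplied by constant vectors of $\ell^2$. The operator $\M^*\M-\M\M^*$ is diagonal with entries $a_k^2-a_{k+1}^2$. Thus
\begin{equation}\label{shift}
\A U=\M U,\qquad\|\M\|\le2\Lambda,\qquad\|\M^*\M-\M\M^*\|\le4\Lambda^{3/2}.
\end{equation}
Set $\delta_0=\min\{1,\frac14\dist(K,\partial\Omega)\}$ and $\Omega_0=\{x\in\Omega:d(x)\ge\delta_0\}$.

\begin{lemma}\label{Linner}
If $\vartheta_1\ge1/2$ and $\vartheta_1>\vartheta_0$, then $\sup_\Omega|U|\le e^{C\Lambda^{\vartheta_1}}\sup_{\Omega_0}|U|$.
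\end{lemma}

\begin{proof}
By \eqref{limit}, we can choose $\sigma,\gamma$ so that $p<\vartheta_1\kappa(2-\beta)$. Put
\[
r=c_2\Lambda^{-1/(\kappa(2-\beta))},\qquad\lambda=\lambda_0\Lambda^{\vartheta_1},\qquad S=\sup_\Omega e^{\lambda\eta}|U|\in(0,\infty).
\]
The constant $c_2\le1$ will be fixed first. Then, for any prescribed $C_*$, a large $\lambda_0\ge3$ ensures that
\begin{equation}\label{large}
\lambda\ge C_*\big(\sqrt\Lambda+r^{-p}\log\lambda\big)\quad\text{for all }\Lambda\ge1.
\end{equation}

{\it Step 1: The region $d<\e_1r$.} Let $z_0\in K$, and let $B=B(z_0,t)$ be given by Lemma \ref{Lshell}. Since $t\le C_1c_2^\kappa\Lambda^{-1/(2-\beta)}$, we can fix $c_2$ so that $t<\delta_0$ and $2C_0\Lambda t^{2-\beta}\le1/2$. Apply \eqref{max} to $\langle U,\zeta\rangle\in X_\Lambda$ and take the supremum over unit vectors $\zeta$. By \eqref{shift}, we get $\sup_B|U|\le2\max_{\partial B}|U|$. Lemma \ref{Lshell} and \eqref{large} then give
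\[
e^{\lambda\eta}|U|\le2e^{-c_1\lambda r^p}S\le S/2\quad\text{on }B(z_0,\e_1r).
\]

{\it Step 2: The region $\e_1r\le d\le\delta_0$.} Fix $x$ in this region, and write $d=d(x)$ and $\ell=d/2$. For $y\in B_1$ set $V(y)=U(x+\ell y)$ and $\Phi(y)=\lambda\eta(x+\ell y)$. Then $\Delta V+b\cdot\nabla V+q\M'V=0$, where
\[
b(y)=\ell\,\frac{\nabla w}{w}(x+\ell y),\qquad q(y)=\frac{w(x)}{w(x+\ell y)},\qquad\M'=\frac{\ell^2}{w(x)}\M.
\]
By \eqref{H}, the functions $b$, $q$ and $\nabla q$ are bounded in terms of $A_0$. Let $\Theta=\Lambda d^{2-\alpha}$. Since $d\le1$, \eqref{shift} gives
\[
\|\M'\|\le C\Theta,\qquad\|{\M'}^*\M'-\M'{\M'}^*\|\le C\Theta^{3/2}.
\]
Put $\tau=\gamma^2\lambda Z(x)/16\ge c\lambda d^p$. By Lemma \ref{Leta}, the first three conditions on $\Phi$ in Lemma \ref{Llocal} hold with a fixed $L$ and with $\Gamma=C\lambda$. All the hypotheses of that lemma therefore hold if
\begin{equation}\label{need}
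\lambda\ge Cd^{-p}(\Theta^{1/2}+\log\lambda)
\end{equation}
with a suitable $C$ independent of $\lambda_0$. The quantity $d^{-p}\Theta^{1/2}$ is monotone in $d\in[\e_1r,1]$. Also $\Lambda r^{2-\alpha}\le1$, because $2-\alpha\ge\kappa(2-\beta)$. Evaluating at the endpoints, we find $d^{-p}\Theta^{1/2}\le C(\sqrt\Lambda+r^{-p})$. So \eqref{need} follows from \eqref{large}, and $e^{\lambda\eta(x)}|U(x)|\le S/2$.

The two steps show that $S=\sup_{\Omega_0}e^{\lambda\eta}|U|$. Since $0\le\eta\le C$ on $\Omega$, the lemma follows.
\end{proof}

Near $\Omega_0$ the operator is uniformly elliptic. There we follow \cite{JL,BM}; compare \cite[Lemma 2.2]{LW}. We use the following case of a theorem of Logunov and Malinnikova \cite[Theorem 5.1]{LM}. Let $G$ solve a divergence-form equation without lower order terms, with a symmetric, uniformly elliptic Lipschitz matrix, in a bounded domain $O\subset\R^{N+1}$. Let $F,F'\subset O$ be at distance more than $\rho>0$ from $\partial O$, and let the $N$-dimensional Hausdorff content of $F$ exceed $m_1>0$. Then
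\begin{equation}\label{LM}
\sup_{F'}|\nabla G|\le C\big(\sup_F|\nabla G|\big)^\theta\big(\sup_O|\nabla G|\big)^{1-\theta},
\end{equation}
where $C$ and $\theta\in(0,1)$ depend only on $O,\rho,m_1$ and the ellipticity and Lipschitz constants.

\begin{lemma}\label{Louter}
For each $m_0>0$ there are $C>0$ and $\theta\in(0,1)$ such that, for every measurable $E\subset\Omega$ with $|E|\ge m_0$ and every $k\ge0$,
\[
\sup_{\Omega_0}|\A^ku|\le(2k+1)!\,e^{C\sqrt\Lambda}\|u\|_{L^1(E)}^\theta.
\]
\end{lemma}

\begin{proof}
The function
\[
G(x,y)=\sum_{k\ge0}\frac{y^{2k+1}}{(2k+1)!}\A^ku(x)
\]
is entire in $y$. By \eqref{Linf}, $|G|\le e^{C\sqrt\Lambda}$ for complex $|y|\le4$. For real $y$ it solves $\partial_y^2G+\Div(w\nabla_xG)=0$ and vanishes on $\partial\Omega$. Moreover $G=0$ and $\nabla G=(0,u)$ on $\{y=0\}$.

Cover $\Omega$, except for a set of measure at most $m_0/2$, by finitely many balls $B$ with $3B\Subset\Omega\setminus K$. By Chebyshev's inequality, one of them contains a set $E'\subset E$ with $|E'|\ge c$ on which $|u|\le C\|u\|_{L^1(E)}$. Apply \eqref{LM} with $O=2B\times(-2,2)$ and $F=E'\times\{0\}$, bounding $\sup_O|\nabla G|$ by the interior gradient estimate. After integration in $y$ we obtain
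\begin{equation}\label{small}
|G|\le e^{C\sqrt\Lambda}\|u\|_{L^1(E)}^\theta
\end{equation}
on $B\times[-1,1]$.

We now extend \eqref{small} to $\Omega_0\times[-1,1]$, changing $C$ and $\theta$. The set $\Omega\setminus K$ is connected because $K$ has zero $(N-1)$-dimensional Hausdorff measure. The three-ball inequality along finite chains of balls therefore extends \eqref{small} to $F_0\times[-1,1]$ for each compact $F_0\subset\Omega\setminus K$. Near $\partial\Omega$ we use normal coordinates, which are of class $C^2$. Since $w$ is scalar, the transformed equation has a Lipschitz matrix with no mixed normal-tangential entries. The odd extension of $G$ solves the equation whose matrix is the even extension, and this matrix is still Lipschitz. Finitely many further applications of the three-ball inequality cover the boundary.

Finally, fix $x\in\Omega_0$. The two-constants theorem in $\{y\in\mathbb C:|y|<4\}\setminus[-1,1]$ extends \eqref{small} to the circle $|y|=2$, with new $C$ and $\theta$. Cauchy's inequalities complete the proof.
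\end{proof}

Combining the last two lemmas gives the spectral inequality.

\begin{theorem}\label{Tspec}
Assume \eqref{H} and one of the conditions \eqref{abc}. Let $\vartheta\ge1/2$, $\vartheta>\vartheta_0$ and $m_0>0$. There is $C>0$ such that
\begin{equation}\label{spec}
\|u\|\le e^{C\Lambda^\vartheta}\|u\|_{L^1(E)}
\end{equation}
for all $\Lambda\ge1$, all $u\in X_\Lambda$ and all measurable $E\subset\Omega$ with $|E|\ge m_0$. In particular, if $s=0$, then \eqref{spec} holds with $\vartheta=1/2$ for every $\alpha\in(0,2)$.
\end{theorem}

\begin{proof}
Let $\|u\|=1$. Take $\vartheta_1=1/2$ if $\vartheta=1/2$, and $\max\{1/2,\vartheta_0\}<\vartheta_1<\vartheta$ otherwise. Let $n\ge\sqrt\Lambda$ be an integer. We estimate $U_k$ on $\Omega_0$ with \eqref{prod}. For $k<n$ we use Lemma \ref{Louter} and $(2k+1)!\le(2n)^{2k}$. For $k\ge n$ we use \eqref{Linf}. By Lemma \ref{Linner},
\[
|\Omega|^{-1/2}\le\sup_\Omega|U|\le e^{C\Lambda^{\vartheta_1}}\Big(n\,(2n^2/\Lambda)^n\|u\|_{L^1(E)}^\theta+2^{-n}\Big).
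\]
Choose $n=\lceil C'\Lambda^{\vartheta_1}\rceil$, with $C'$ so large that the last term is absorbed. Then
\[
1\le\exp\Big(C\Lambda^{\vartheta_1}\big(1+(2\vartheta_1-1)\log\Lambda\big)\Big)\|u\|_{L^1(E)},
\]
which implies \eqref{spec}. If $s=0$, condition (a) holds with $\vartheta_0=0$.
\end{proof}

\section{Observability inequality}\label{S5}

We use the telescoping series method of \cite{Miller,PW,AEWZ}. Let $\vartheta<1$ be as in Theorem \ref{Tspec}, let $|D|>0$, and put $u(t)=e^{-t\A}u_0$. Let $D_t=\{x:(x,t)\in D\}$. The set $J=\{t:|D_t|\ge|D|/(2T)\}$ has positive measure. Take a density point $t_*\in(0,T)$ of $J$, and set
\[
t_k=t_*+2^{-k}h,\qquad h_k=t_k-t_{k+1},\qquad O_k=\int_{t_{k+1}}^{t_k}\|u(t)\|_{L^1(D_t)}\df t.
\]
We fix $h\le1$ so small that $t_0\le T$ and $|(t_{k+1},t_k)\setminus J|\le h_k/3$ for all $k\ge0$. If $D=E\times(0,T)$ and $T\le1$, we take instead $t_*=0$ and $h=T$.

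The set $J\cap(t_{k+1}+h_k/3,t_k)$ has measure at least $h_k/3$. For $t$ in this set, apply \eqref{spec} to the projection of $u(t)$ on $X_\Lambda$, and use the decay of the remaining part:
\[
\|u(t_k)\|\le\|u(t)\|\le e^{C\Lambda^\vartheta}\Big(\|u(t)\|_{L^1(D_t)}+e^{-\Lambda h_k/3}\|u(t_{k+1})\|\Big).
\]
Choose $\Lambda=(M/h_k)^{1/(1-\vartheta)}$ with $M\ge1$, and write $Y_k=\Lambda^\vartheta$. Then $Y_k\ge1/h_k$, $\Lambda h_k=MY_k$ and $Y_{k+1}=2^{\vartheta/(1-\vartheta)}Y_k$. Averaging in $t$, we find $C_2\ge1$, independent of $M$ and $k$, such that
\[
e^{-C_2Y_k}\|u(t_k)\|\le O_k+e^{-MY_k/3}\|u(t_{k+1})\|.
\]
For $M=3C_22^{\vartheta/(1-\vartheta)}$, the last exponential equals $e^{-C_2Y_{k+1}}$. Summing over $k$ gives $\|u(T)\|\le\|u(t_0)\|\le e^{C_2Y_0}\sum_kO_k$. We have proved the following result.

\begin{theorem}\label{Tobs}
Assume \eqref{H} and one of the conditions \eqref{abc}, with $\vartheta_0<1$. For every $T>0$ and every measurable $D\subset Q$ with $|D|>0$, there is $C_D$ such that
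\begin{equation}\label{obs}
\|e^{-T\A}u_0\|\le C_D\iint_D|e^{-t\A}u_0|\df x\df t\qquad\text{for all }u_0\in L^2(\Omega).
\end{equation}
If $D=E\times(0,T)$ with $T\le1$, and $\vartheta\in[1/2,1)$ satisfies $\vartheta>\vartheta_0$, one can take $C_D=\exp(CT^{-\vartheta/(1-\vartheta)})$ with $C$ independent of $T$. When $\vartheta_0<1/2$, and in particular when $s=0$, this gives $C_D=e^{C/T}$.
\end{theorem}

\begin{corollary}\label{Cnull}
Under the assumptions of Theorem \ref{Tobs}, equation \eqref{eq} is null controllable from every $D\subset Q$ of positive measure, with $\|f\|_{L^\infty(Q)}\le C_{D'}\|\varphi_0\|$. Here $D'=\{(x,T-t):(x,t)\in D\}$. Given \eqref{H}, these assumptions hold in each of the following cases:
\[
\text{\rm(i) }6s\le2-\alpha;\qquad
\text{\rm(ii) }s<\frac{2-\alpha}{5-2\alpha}\text{ and }s_A<N-\alpha;\qquad
\text{\rm(iii) }s_A<\min\{\tfrac12,2-\alpha\}.
\]
\end{corollary}

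\begin{proof}
By \eqref{obs} for $D'$, the functional $(e^{-(T-t)\A}u_0)|_D\mapsto-(\varphi_0,e^{-T\A}u_0)$ is well defined on a subspace of $L^1(D)$, with norm at most $C_{D'}\|\varphi_0\|$. By the Hahn--Banach theorem it is represented by some $f\in L^\infty(D)$ with the same bound. Duhamel's formula gives $(\varphi(T),u_0)=0$ for all $u_0$.

In case (i), condition (a) holds. If $s>0$, then $(1-2s)(2-\alpha-2s/N)>2-\alpha-5s\ge s$, so $\vartheta_0<1$. Cases (ii) and (iii) imply (b) and (c), respectively, with $\vartheta_0<1$.
\end{proof}

\begin{remark}
The orders $e^{C/T}$ and $e^{C\sqrt\Lambda}$ are optimal whenever $E$ misses a ball of $\Omega$. Indeed, let $\|u_0\|=1$, with support at positive distance from $E$. Since $w$ is bounded, the Davies--Gaffney estimate, a consequence of \eqref{agmon}, gives $\|e^{-t\A}u_0\|_{L^2(E)}\le e^{-c/t}$. On the other hand, $\|e^{-t\A}u_0\|\to1$ as $t\to0$. Hence $C_D\ge e^{c/T}$ for small $T$. The projection of $e^{-\A/\sqrt\Lambda}u_0$ on $X_\Lambda$ shows in the same way that \eqref{spec} fails for $\vartheta<1/2$.
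\end{remark}

\section{Lack of null controllability}\label{S6}

In this section $w=d^\alpha$, and \eqref{abc} is no longer assumed. Let $\omega\subset\Omega$ be nonempty and open. By duality, null controllability from $\omega\times(0,T)$ implies
\begin{equation}\label{obs2}
\|e^{-T\A}u\|^2\le C\int_0^T\|e^{-t\A}u\|_{L^2(\omega)}^2\df t\qquad\text{for all }u\in L^2(\Omega).
\end{equation}
The first obstruction applies to every compact set. Its proof counts dimensions after imposing zero means on a grid, a device used for harmonic functions in \cite{Kleiner}.

\begin{theorem}\label{Tneg}
Let $w=d^\alpha$ with $0<\alpha<2$, and suppose that $s>(N+1)(2-\alpha)$. If $\dist(\omega,K)>0$, then \eqref{eq} is not null controllable from $\omega\times(0,T)$ for any $T>0$.
\end{theorem}

\begin{proof}
{\it Step 1.} Choose $(N+1)(2-\alpha)<\sigma<s$. Along a sequence $r\to0$ there are at least $r^{-\sigma}$ disjoint balls of radius $r$ in $\Omega$ with centers in $K$. On these balls $w\le r^\alpha$. Place a rescaled bump function in each ball. On their span, $\E(v)\le\Lambda\|v\|^2$ with $\Lambda=Cr^{\alpha-2}$. Hence $\dim X_\Lambda\ge r^{-\sigma}$.

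Let $n=\lfloor cr^{-\sigma/(N+1)}\rfloor$, so that $n/\Lambda\to\infty$. At most $Cn^N$ cubes $S$ of a grid of side $1/n$ meet $\Omega$. We extend functions by zero outside $\Omega$. If $c$ is small, then $Cn^{N+1}<\dim X_\Lambda$. So there is $u\in X_\Lambda$ with $\|u\|=1$ such that the functions $u_k=\A^ku$ satisfy
\[
\int_Su_k\df x=0\quad\text{for all cubes }S\text{ and all }0\le k<n.
\]

{\it Step 2.} Let $2\delta=\dist(\omega,K)$ and $g=\exp(\e n\min\{(d-\delta)_+,\delta\})$, with $0<\e\le1$. Then $|\nabla g|\le\e ng$, and $g=e^{\e\delta n}$ on $\omega$. On a cube that does not meet $\{d>\delta\}$ we have $g=1$. On any other cube, $d^\alpha\ge c$ for large $n$, and $g$ varies by a bounded factor. For $k<n$, the Poincar\'e inequality on such a cube gives
\[
\int_Sg^2u_k^2\le\frac C{n^2}\int_Sg^2|\nabla u_k|^2\le\frac C{n^2}\int_Sd^\alpha|\nabla(gu_k)|^2+C\e^2\int_Sg^2u_k^2.
\]
Summing and using \eqref{agmon}, we obtain
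\[
\|gu_k\|^2\le\|u_k\|^2+C\e^2\|gu_k\|^2+Cn^{-2}\|gu_k\|\,\|gu_{k+1}\|.
\]
Fix $\e$ with $C\e^2\le1/2$, and put $x_k=\Lambda^{-k}\|gu_k\|$. Since $\|u_k\|\le\min\{\Lambda^k,\|gu_k\|\}$ and $\Lambda/n^2\to0$, we get $x_k\le2+x_{k+1}/2$ for $k<n$, once $r$ is small. Also $x_k\le e^{\e\delta n}$ for every $k$. Therefore $x_k\le4+2^{k-n}e^{\e\delta n}$ for every $k\ge0$.

{\it Step 3.} For $0\le t\le T$ it follows that
\[
\|e^{-t\A}u\|_{L^2(\omega)}\le\sum_{k\ge0}\frac{(T\Lambda)^k}{k!}e^{-\e\delta n}x_k\le\big(4e^{-\e\delta n}+2^{-n}\big)e^{2T\Lambda}.
\]
But $\|e^{-T\A}u\|\ge e^{-T\Lambda}$ and $n/\Lambda\to\infty$. This contradicts \eqref{obs2}.
\end{proof}

For particular sets the factor $N+1$ can be removed. The construction is a discrete analogue of the boundary quasimodes in \cite{LW,YGSZ}.

\begin{theorem}\label{Tring}
Let $0\in\Omega$ and $0<s<1$. There is a countable compact set $K\subset\Omega$, with upper box dimension $s$ and with $s_A\le1$, that has the following property. If $w=d^\alpha$, $2-s<\alpha<2$ and $0\notin\overline\omega$, then \eqref{eq} is not null controllable from $\omega\times(0,T)$ for any $T>0$.
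\end{theorem}

\begin{proof}
{\it Step 1.} Let $\rho_j=4^{-j}$, let $n_j$ be an even integer comparable to $\rho_j^{-s/(1-s)}$, and put $r_j=\rho_j/n_j$. Then $n_j\asymp r_j^{-s}$. Let $K_j$ consist of $n_j$ equally spaced points on the circle $\mathcal C_j$ of radius $\rho_j$ about $0$ in the $(x_1,x_2)$-plane. Set $K=\{0\}\cup\bigcup_{j\ge j_0}K_j$, with $j_0$ large. Then
\[
cn_j\le n(K,r_j)\le1+\sum_{i\le j}n_i+C\sum_{i>j}\rho_i/r_j\le Cn_j.
\]
Since $r_{j+1}\asymp r_j$, the box dimension of $K$ is $s$. For $r\le t$, the part of $\{0\}\cup\bigcup_j\mathcal C_j$ in a ball of radius $t$ is covered by $Ct/r$ balls of radius $r$. Hence $s_A\le1$.

{\it Step 2.} Fix a large $j$, and write $\rho,n,r$ for $\rho_j,n_j,r_j$. Let $\varrho(x)=\dist(x,\mathcal C_j)$ and $O=\{\varrho<\rho/4\}$. On $O$ we have $d=\dist(\cdot,K_j)$ and $\varrho\le d\le\varrho+\pi r$. By Lemma \ref{Lmax}, applied to $O$ and the finite set $K_j$, the Dirichlet operator on $O$ has discrete spectrum. It commutes with the rotation $\mathcal R$ through $2\pi/n$ in the $(x_1,x_2)$-plane.

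Let $v$ be a normalized eigenfunction with the least eigenvalue $\lambda$ in the class $v\circ\mathcal R=-v$. Testing with an alternating sum of bump functions of radius $r$ centered on $K_j$ gives $\lambda\le Cr^{\alpha-2}$. A function $\psi$ in this class has only angular frequencies of modulus at least $n/2$. Since $|x|\le5\rho/4$ on $O$, this yields
\begin{equation}\label{angular}
\int_O\varrho^\alpha\psi^2\df x\le7r^2\E(\psi).
\end{equation}
Put $g=\exp((\varrho-Lr)_+/(10r))$, where $L\ge\pi$ is a large constant. On $\{\varrho>Lr\}$ we have $w\le4\varrho^\alpha$ and $\lambda\le\varrho^\alpha/(50r^2)$. Thus $w|\nabla g|^2+\lambda g^2\le3\varrho^\alpha g^2/(50r^2)$ there. By \eqref{agmon} and \eqref{angular},
\[
\E(gv)\le\tfrac{21}{50}\E(gv)+\lambda,\qquad\text{so}\quad\E(gv)\le2\lambda.
\]
On $\{\varrho>\rho/8\}$ we have $g\ge ce^{n/80}$. Using \eqref{angular} again, we bound the $H^1$ norm of $v$ on that part of $O$ by $Cr^{-C}e^{-n/80}\le e^{-cn}$.

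{\it Step 3.} Take $\chi\in C_0^\infty(O)$ equal to $1$ on $\{\varrho\le\rho/8\}$, with derivatives up to order two bounded by $C\rho^{-2}$. For large $j$, the function $u=\chi v$ is in the domain of $\A$, vanishes on $\omega$, and satisfies $\|u\|\ge1/2$. Moreover,
\[
\|(\A-\lambda)u\|=\|2w\nabla\chi\cdot\nabla v+v\Div(w\nabla\chi)\|\le e^{-cn}.
\]
By Duhamel's formula, $\|e^{-t\A}u-e^{-\lambda t}u\|\le te^{-cn}$. Hence \eqref{obs2} would give $e^{-\lambda T}\le Ce^{-cn}$. This is impossible, since $n/\lambda\ge cr^{2-\alpha-s}\to\infty$.
\end{proof}

\begin{remark}\label{Rsharp}
Let $N\ge3$, and consider sets with $s_A\le1$. Corollary \ref{Cnull}(ii) gives null controllability whenever $s<(2-\alpha)/(5-2\alpha)$. Theorem \ref{Tring} gives counterexamples whenever $2-\alpha<s<1$. The ratio of the two bounds tends to $1$ as $\alpha\to2$. We do not know whether the condition $\alpha+s_A<2$ in Corollary \ref{Cnull}(iii) is sharp.
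\end{remark}

Corollary \ref{Cnull}(i) applies to every $\alpha$ when $s=0$. Theorem \ref{Tneg} applies to $\alpha>2-s/(N+1)$ when $s>0$. Together they give the characterization announced in the introduction.

\begin{corollary}\label{Ciff}
Let $\Omega\subset\R^N$, $N\ge2$, be a bounded $C^3$ domain, and let $K\subset\Omega$ be nonempty and compact. Let $\omega\subset\Omega$ be a nonempty open set with $\dist(\omega,K)>0$, and let $T>0$. Then \eqref{eq} with $w=\dist(\cdot,K)^\alpha$ is null controllable from $\omega\times(0,T)$ for every $\alpha\in(0,2)$ if and only if $K$ has upper box dimension zero.
\end{corollary}

For example, let $x_0\ne0$ be such that the segment $[0,x_0]$ lies in $\Omega$. The full range of $\alpha$ is allowed for $K=\{0\}\cup\{2^{-j}x_0:j\ge1\}$. It is not allowed for $K=\{0\}\cup\{x_0/j:j\ge1\}$, whose box dimension is $1/2$.

\begin{thebibliography}{99}
\bibitem{AEWZ} J. Apraiz, L. Escauriaza, G. Wang and C. Zhang, Observability inequalities and measurable sets, \emph{J. Eur. Math. Soc.} 16 (2014), 2433--2475.
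\bibitem{Boas} R. P. Boas, \emph{Entire Functions}, Academic Press, 1954.
\bibitem{Burq} N. Burq, D\'ecroissance de l'\'energie locale de l'\'equation des ondes pour le probl\`eme ext\'erieur et absence de r\'esonance au voisinage du r\'eel, \emph{Acta Math.} 180 (1998), 1--29.
\bibitem{BM} N. Burq and I. Moyano, Propagation of smallness and control for heat equations, arXiv:1912.07402.
\bibitem{CFM} P. Cannarsa, R. Ferretti and P. Martinez, Null controllability of parabolic equations with interior degeneracy and one-sided control, arXiv:1807.00026.
\bibitem{Davies} E. B. Davies, \emph{Heat Kernels and Spectral Theory}, Cambridge University Press, 1989.
\bibitem{DF} H. Donnelly and C. Fefferman, Nodal sets for eigenfunctions of the Laplacian on surfaces, \emph{J. Amer. Math. Soc.} 3 (1990), 333--353.
\bibitem{FM} G. Fragnelli and D. Mugnai, Carleman estimates and observability inequalities for parabolic equations with interior degeneracy, arXiv:1211.6151.
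\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Seoul National University, 1996.
\bibitem{HL} F. R. Harvey and H. B. Lawson, $p$-convexity, $p$-plurisubharmonicity and the Levi problem, \emph{Indiana Univ. Math. J.} 62 (2013), 149--169.
\bibitem{JL} D. Jerison and G. Lebeau, Nodal sets of sums of eigenfunctions, in \emph{Harmonic Analysis and Partial Differential Equations}, University of Chicago Press, 1999, 223--239.
\bibitem{Kleiner} B. Kleiner, A new proof of Gromov's theorem on groups of polynomial growth, \emph{J. Amer. Math. Soc.} 23 (2010), 815--829.
\bibitem{LR} G. Lebeau and L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, \emph{Comm. Partial Differential Equations} 20 (1995), 335--356.
\bibitem{LHWY} Y. Liu, Y. Hu, W. Wu and D. Yang, Carleman estimates for degenerate parabolic equations with single interior point degeneracy and its applications, arXiv:2308.10012.
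\bibitem{LW} Y. Liu and W. Wu, Sharp spectral inequalities on measurable sets for boundary-degenerate elliptic operators and their applications, arXiv:2612.46579.
\bibitem{LM} A. Logunov and E. Malinnikova, Quantitative propagation of smallness for solutions of elliptic equations, \emph{Proceedings of the ICM 2018}; arXiv:1711.10076.
\bibitem{Miller} L. Miller, A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups, \emph{Discrete Contin. Dyn. Syst. Ser. B} 14 (2010), 1465--1485.
\bibitem{PW} K. D. Phung and G. Wang, An observability estimate for parabolic equations from a measurable set in time and its applications, \emph{J. Eur. Math. Soc.} 15 (2013), 681--703.
\bibitem{VK} A. L. Vol'berg and S. V. Konyagin, On measures with the doubling condition, \emph{Math. USSR-Izv.} 30 (1988), 629--638.
\bibitem{YGSZ} D.-H. Yang, M. Gu, G. Shokor and Y. Zhou, Null controllability and lack of controllability for a two-dimensional completely degenerate parabolic equation, arXiv:2612.09809.
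\bibitem{YGZ} D.-H. Yang, B.-Z. Guo and J. Zhong, Null controllability for a multi-dimensional degenerate parabolic equation with degenerated interior point, arXiv:2605.02830.
\end{thebibliography}

\end{document}
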